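\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bfseries Sharp Limits on Approximate Feedback Linearization of Volterra Hyperbolic PDEs:\\ Worst-Case Local Decay under Model Error and Vanishing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned or truncated linearizer of a Volterra hyperbolic PDE knows its plant only approximately. We determine the smallest residual that a deterministic causal controller, adaptive or not, can then guarantee from time $T\ge1$ on. The guarantee is worst-case over Lipschitz Volterra coefficients, small initial states, and full-state measurement noise that is positive but far smaller than the residual. If the coefficients are known to accuracy $\eps\to0$, the answer is $\eps^{2^{\lfloor T\rfloor}-1+o(1)}$. If they are known exactly only up to order $N$, it is $\exp(-(N+1)^{T+o(T)})$ as $T\to\infty$. If they are sampled offline at $m\to\infty$ points, it is $\exp(-\Theta((\log m)^{1-2^{-\lfloor T\rfloor}}))$, and we find the constant for integer $T$. A static feedback attains all these rates, so online learning improves none of them to leading order.
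\end{abstract}

\section{Introduction}
\label{sec:intro}

This note asks how far the guarantees of two companion papers by Krstic can be improved. Both start from the exact Volterra linearizer of~\cite{exact}, which brings a nonlinear transport PDE to rest in one transit time. Part~I~\cite{partI} truncates the linearizer at order $N$ and obtains local asymptotic stability, with decay that is superexponential near the origin. Part~II~\cite{partII} replaces the truncation by a neural operator that reads the plant coefficients at finitely many points. The state then converges geometrically to a ball whose radius is linear in the accuracy $\eps$ of the network.

Each approximation withholds information about the plant from the controller. Truncation withholds the high orders, finite accuracy withholds small perturbations, and sampling withholds what lies between the sample points. The two papers bound the resulting damage for particular feedback laws. They do not say how much of it is unavoidable.

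One might expect very little to be unavoidable. The controller measures the whole state, and so it sees the nonlinearity at work. After one transit it has also filled the domain with signals of its own choosing. It could probe the plant, identify what is missing, and cancel it. An identifier for this plant class is in fact available~\cite{adaptive}. Any lower bound past the first two transits must therefore exhibit a plant that stays hidden from every experiment until it is too late to react.

We construct such a plant. Once per transit, it detects a pulse near the outlet and writes a new pulse just downstream of the actuator. Each detector is blind to everything that preceded its pulse, including the controller's probes. A detector of order $n$ with coefficient size $\sigma$ turns amplitude $s$ into roughly $\sigma s^n$. This is also the error that a static model-based feedback leaves per transit, so the lower and upper bounds meet.

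Limits of feedback under nonparametric uncertainty were established for scalar discrete-time plants by Xie and Guo~\cite{XieGuo}. Ho~\cite{Ho} recently showed that passive learning is minimax optimal in a scalar parametric problem. Worst-case identification is known to be slow~\cite{DTT,DSTT}, and the comparison of the entropy of a plant class with the information gained online goes back to Zames; see~\cite{Raginsky}. Lower bounds in operator learning, such as~\cite{KLM}, concern approximation rather than closed loops. We know of no earlier lower bound on the decay achievable by adaptive control of the present PDE class. We borrow two classical devices: functions that vanish at all sample points~\cite{Novak}, and the pigeonhole argument of Siegel's lemma. Our upper bound uses prediction along characteristics, as developed for other hyperbolic systems by Strecker, Aamo and Cantoni~\cite{SA,SAC}.

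Relative to~\cite{partI,partII,adaptive}, we contribute:
(i) a nonasymptotic lower bound on the residual at every time $T\ge1$, for all deterministic causal controllers that tolerate an extremely small measurement noise;
(ii) an upper bound of the same form, for small initial states, by a static feedback;
(iii) the resulting sharp asymptotics in the horizon, the coefficient accuracy, the truncation order and the number of samples.
The main work is in (i).

Section~\ref{sec:def} defines the minimax residual. Sections~\ref{sec:lower}--\ref{sec:proof-lower} state and prove the lower bound (Theorem~\ref{thm:lower}). Section~\ref{sec:upper} gives the upper bound (Theorem~\ref{thm:upper}). Sections~\ref{sec:sharp}--\ref{sec:proof-sharp} combine them (Theorem~\ref{thm:sharp}), and Section~\ref{sec:conclusion} concludes.

\section{Minimax Residual Definition}
\label{sec:def}

The plant is
\begin{gather}
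u_t(x,t)=u_x(x,t)+F[u(\cdot,t)](x),\qquad u(1,t)=U(t),\qquad u(\cdot,0)=u_0,
\label{eq:plant}\\
F[v](x)=\sum_{n=2}^\infty\int_{[0,x]^n}g_n(x,\xi)\prod_{i=1}^n v(\xi_i)\,d\xi ,
\label{eq:F}
\end{gather}
where $g_n\colon[0,1]^{n+1}\to\R$ is symmetric in $\xi=(\xi_1,\dots,\xi_n)$. The simplex coefficients of~\cite{partII} are $f_n=n!\,g_n$, and we measure $u$ in units of the radius $\rho_f$ of that paper. As in~\cite{partI}, no condition is imposed at the outlet $x=0$.

\begin{assumption}[Plants and initial states]
\label{ass:class}
Constants $D,L_u>0$, $r\in(0,1/3)$ and $R\in[2r,1)$ are fixed, with
\begin{equation}
D\sum_{n\ge2}n(3r)^{n-1}\le\tfrac14 .
\label{eq:small}
\end{equation}
Plants $g=(g_n)$ satisfy $|g_n|\le D$ and $\Lip(g_n)\le D$ for all $n$, in the Euclidean metric. Initial states satisfy $\|u_0\|_\infty\le r$ and $\Lip(u_0)\le L_u$.
\end{assumption}

Solutions are understood pointwise along characteristics. With $q(c):=u_0(c)$ for $c<1$ and $q(c):=U(c-1)$ for $c\ge1$, this means
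\begin{equation}
u(x,t)=q(x+t)+\int_x^{\min(1,x+t)}F[u(\cdot,x+t-x')](x')\,dx' .
\label{eq:mild}
\end{equation}

\begin{definition}[Controllers and guarantees]
\label{def:controller}
A \emph{controller} is any rule that determines $U(t)$ from the restriction of a measurement $z$ to $[0,1]\times[0,t]$. A \emph{run with noise level $\eta$}, on a time interval $[0,t]$ or $[0,\infty)$, is a pair of Borel functions $(u,z)$ with $\sup|u|<1$ and $|z-u|\le\eta$ that satisfies \eqref{eq:mild} with the input generated from $z$. Runs on $[0,\infty)$ are \emph{global}. The controller \emph{guarantees residual $\varrho$ at time $T$} for the plant $g$ if, for every initial state:
\begin{itemize}
\item[(a)] there is a global run with $z=u$, and every run with noise level $\eta$ on an interval $[0,t]$ continues to a global run with $z=u$ after time $t$;
\item[(b)] every global run with noise level $\eta$ satisfies $|u|\le R$, and $\|u(\cdot,t)\|_\infty\le\varrho$ for all $t\ge T$.
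\end{itemize}
\end{definition}

These requirements correspond to the existence, forward invariance and practical attractivity statements of~\cite[Theorem~3]{partII}. The controller may have unlimited memory and computing power, and need not be continuous.

\begin{definition}[Designs and minimax residual]
\label{def:design}
Let $N,m\ge1$ be integers and $0<\eps\le D$. A \emph{design} receives a Borel model $\tilde g$ with $|\tilde g_n|\le D$ and
\begin{equation}
\tilde g_n=g_n\quad(2\le n\le N),\qquad |\tilde g_n-g_n|\le\eps\quad(n>N).
\label{eq:model}
\end{equation}
It then reads at most $m$ exact values $g_n(x,\xi)$, choosing each order and point from what it has seen so far. Finally, before time $0$, it outputs a controller. All its choices are deterministic. The \emph{minimax residual}
\[
E=E(T;N,\eps,m,\eta)
\]
is the infimum of those $\varrho$ for which some design guarantees residual $\varrho$ at time $T$ for every plant $g$ and every model satisfying \eqref{eq:model}.
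\end{definition}

When $N=1$, no order is known exactly. When also $\eps=D$, the model may be zero for every plant, and only the samples are informative. A neural operator that reads the coefficients at $m$ points~\cite{Lu,partII} uses only this information, however large it is and however it was trained.

\section{Theorem: A Lower Bound for Adaptive Controllers}
\label{sec:lower}

\begin{theorem}[Lower bound]
\label{thm:lower}
There is $P_0=P_0(D,L_u,r,R)$ with the following property. Let $T\ge1$, $k:=\lfloor T\rfloor$ and $\nu:=k+1-T$. Choose integers $n_1,\dots,n_k>N$ and an integer
\[
P\ge\max\{P_0,\ k+1,\ 1/\nu,\ n_1,\dots,n_k\}.
\]
Put $\zeta:=P^{-160k}$, $\sigma_n^-:=\min\{\eps,\,m^{-1/(n-1)}\}$, and
\begin{equation}
X_1:=\zeta\,\sigma^-_{n_1}(\nu r)^{n_1},\qquad
X_{j+1}:=\sigma^-_{n_{j+1}}(\zeta X_j)^{n_{j+1}} .
\label{eq:X}
\end{equation}
If $\eta\ge e^{-P}$ and $X_k\ge e^{-P}$, then $E(T;N,\eps,m,\eta)\ge X_k$. Only plants whose nonzero coefficients have orders among $n_1,\dots,n_k$ are needed.
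\end{theorem}

The controller may measure the state to about $P$ digits, while the loss $\zeta$ is only a power of $P$. This is why the noise can be far smaller than the residual without affecting the rates.

The proof builds the plant in $k$ stages, one per transit. We first describe a family of plants that the design cannot tell from zero (Section~\ref{sec:relays}). We then show that a term can be added to the plant unnoticed as long as it has been nearly inactive (Section~\ref{sec:adding}), and that such a term can be found for any prescribed past (Section~\ref{sec:blind}). Finally, we use each term to write a pulse that activates the next (Section~\ref{sec:pulse}).

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof-lower}

Fix a design that guarantees residual $\varrho$ at time $T$. We show that $\varrho\ge X_k$. All numerical inequalities below hold once $P$ exceeds a threshold depending only on $D,L_u,r,R$; this defines $P_0$. Set
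\begin{equation}
\begin{gathered}
\tau:=e^{-2P},\qquad \mu:=P^{-4},\qquad x_*:=1-\mu,\qquad d:=P^{5k+7},\\
w_j:=P^{-5k-12-5j}\ \ (0\le j\le k),\qquad W:=w_k,\qquad \ell:=3w_0,\\
\delta_j:=w_0+2\textstyle\sum_{1\le i<j}w_i,\qquad \kappa_j:=W^2\sigma^-_{n_j}\qquad(1\le j\le k).
\end{gathered}
\label{eq:scales}
\end{equation}
These choices give
\begin{equation}
k\tau\le\eta,\qquad \delta_j+w_j\le\ell,\qquad 3d\ell\le\mu,\qquad \zeta\le W^7,\qquad d^2\ge P^7/w_j\ \ (j<k).
\label{eq:relations}
\end{equation}

We use a cutoff $\psi\in C^P(\R)$, supported in $[0,1]$, with
\begin{equation}
0\le\psi\le1,\qquad \psi=1\text{ on }[\tfrac14,\tfrac34],\qquad |\psi^{(i)}|\le(16P)^i\quad(0\le i\le P).
\label{eq:psi}
\end{equation}
The construction is standard~\cite[Ch.~1]{Hormander}. Convolve the indicator of $[\frac18,\frac78]$ with $P+1$ centered uniform densities of width $1/(4P+4)$, and put each derivative on a different density.

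\subsection{Relay Plants}
\label{sec:relays}

Apply the design to $g=\tilde g=0$, and call the resulting controller $\mathcal C$. Let $Z_n\subset\R^n$ consist of the $\xi$-parts of the points at which it samples $g_n$, together with all their coordinate permutations. Then $|Z_n|\le m\,n!$.

\begin{lemma}[Masks]
\label{lem:mask}
Let $2\le n\le P$, and let $\mathbf e$ be either $\mathbf e_1=(1,0,\dots,0)$ or $\one=(1,\dots,1)$. There is $H_{\mathbf e}\colon\R^n\to[0,1]$ that vanishes on $Z_n$, is invariant under translation along $\mathbf e$, and has Lipschitz constant at most $16Pm^{1/(n-1)}/W$. For each fixed $\xi_1$, it equals $1$ on at least half of any box in $(\xi_2,\dots,\xi_n)$ whose sides are at least $W/2$.
\end{lemma}

\begin{proof}
Let $h:=Wm^{-1/(n-1)}/(16P)$ and $H_{\mathbf e}(\xi):=\min\{1,\mathrm{dist}_\infty(\xi,Z_n+\R\mathbf e)/h\}$, with $H_{\mathbf e}=1$ if $Z_n$ is empty. Only the last claim needs proof. For fixed $\xi_1$, the set $\{H_{\mathbf e}<1\}$ is covered by $|Z_n|$ cubes of side $4h$. Since $n!\le P^{n-1}$, their total volume is at most $m\,n!\,(4h)^{n-1}\le(W/4)^{n-1}\le\frac12(W/2)^{n-1}$.
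\end{proof}

A \emph{detector} of order $n$ is a function $\phi$ on $\R^n$, supported in $[0,1-2\mu]^n$ and vanishing on $Z_n$, with $|\phi|\le1$ and $\Lip(\phi)\le32P^2m^{1/(n-1)}/W$. Its response to a signal $y$ is
\[
S_\phi y(t):=\int\phi(\xi)\prod_{i=1}^n y(t+\xi_i)\,d\xi .
\]
For $n\le P$ and $|y|,|y'|\le1$, telescoping the product gives
\begin{equation}
|S_\phi y(t)-S_\phi y'(t)|\le P\,\|\phi\|_{L^1}\sup|y-y'|,
\label{eq:Slip}
\end{equation}
where the supremum is over the arguments $t+\xi_i$ with $\xi\in\operatorname{supp}\phi$. A \emph{profile} of stage $j$ is a function
\begin{equation}
a(x)=\kappa_j\Bigl[\theta\,\psi\Bigl(\frac{x-x_*}{w_j}\Bigr)+\theta'\,\psi\Bigl(\frac{x-x_*-p}{w_j}\Bigr)\Bigr],
\qquad \theta,\theta'\in[0,1],\quad \ell\le p\le2d\ell .
\label{eq:profile}
\end{equation}
Its two bumps are disjoint and lie in $[x_*,1]$. A \emph{relay with $j$ terms}, $0\le j\le k$, is obtained from the zero plant by adding to $g_{n_i}$, for each $i\le j$, the symmetrization in $\xi$ of $a_i(x)\phi_i(\xi)$. Here $a_i$ is a profile of stage $i$ and $\phi_i$ is a detector of order $n_i$.

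\begin{lemma}[Relays look like the zero plant]
\label{lem:relay}
The controller $\mathcal C$ guarantees residual $\varrho$ at time $T$ for every relay.
\end{lemma}

\begin{proof}
Each term is bounded by $W^2\eps$. Its Lipschitz constant is at most $48\kappa_iP^2m^{1/(n_i-1)}/W\le48P^2W$. There are at most $P$ terms, all of order above $N$. So a relay satisfies Assumption~\ref{ass:class}, and $\tilde g=0$ satisfies \eqref{eq:model}. Its coefficients vanish at the sample points of the zero plant. By induction on the queries, the design makes the same queries as for the zero plant and outputs $\mathcal C$.
\end{proof}

From now on all runs use $\mathcal C$. The \emph{output} of a global run is $y:=u(0,\cdot)$, and $|y|\le R$ if the noise level is at most $\eta$. A relay exerts no forcing on $[0,x_*]$, so $u(x,t)=y(x+t)$ there. Hence
\begin{equation}
F[u(\cdot,t)](x)=\sum_i a_i(x)\,S_{\phi_i}y(t),\qquad
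y(c)=q(c)+\int_{[x_*,1]\cap[0,c]}\sum_i a_i(x)\,S_{\phi_i}y(c-x)\,dx .
\label{eq:delay}
\end{equation}
The last integral involves $y$ only on $[0,c-\mu]$. Thus every bounded input produces a unique solution, constructed in steps of length $\mu$, and $y|_{[0,c]}$ depends only on $q|_{[0,c]}$.

\subsection{Adding a Term Unnoticed}
\label{sec:adding}

An input needs one time unit to reach the outlet. So if a new term stays below the noise until time $t_-$, the controller cannot change its effect on the output before time $t_-+1$.

\begin{lemma}[Adding a term]
\label{lem:add}
Let $1\le j\le k$. Let $(u,z)$ be a global run, with noise level $(j-1)\tau$ and output $y$, of a relay with $j-1$ terms. Let $\phi_j$ be a detector of order $n_j$ whose response $s:=S_{\phi_j}y$ satisfies $|s|\le\tau$ on $[0,t_-]$, where $t_-\ge0$. Then, for every profile $a_j$ of stage $j$, the relay with the additional term $a_j\phi_j$ has a global run from the same initial state, with noise level $j\tau$, whose output $y'$ satisfies
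\begin{equation}
|y'(c)-y(c)-v(c)|\le\tau\quad(0\le c\le t_-+1),\qquad
v(c):=\int_{\{x:\,c-x>t_-\}}a_j(x)\,s(c-x)\,dx .
\label{eq:add}
\end{equation}
\end{lemma}

\begin{proof}
Drive the new relay in open loop with the input of the given run. Call the solution $\tilde u$ and its output $\tilde y$. By \eqref{eq:delay}, $\tilde y(c)-y(c)-v(c)$ is the integral over $x\in[x_*,1]\cap[0,c]$ of
\begin{equation}
\sum_{i\le j}a_i(x)\bigl(S_{\phi_i}\tilde y-S_{\phi_i}y\bigr)(c-x)+a_j(x)\,s(c-x)\,1_{\{c-x\le t_-\}} .
\label{eq:integrand}
\end{equation}
Suppose $|\tilde y-y|\le\tau$ on $[0,c-\mu]$. Then $|\tilde y|\le R+\tau<1$ there, and \eqref{eq:Slip} bounds \eqref{eq:integrand} in modulus by $(P^2+1)W^2\tau\le\tau$. Since $v=0$ on $[0,t_-+1-\mu]$, induction in steps of length $\mu$ proves this bound, and hence \eqref{eq:add} for $\tilde y$, for all $c\le t_-+1$.

For $t\le t_-$, the difference $\tilde u(x',t)-u(x',t)$ is the integral of \eqref{eq:integrand} with $c=x'+t$, restricted to $x\ge x'$. So $|\tilde u-u|\le\tau$ up to time $t_-$. Therefore $(\tilde u,z)$, with the \emph{old} measurement $z$, is a run of the new relay on $[0,t_-]$ with noise level $j\tau\le\eta$. Continue it by Definition~\ref{def:controller}(a). The continuation has the old input on $[0,t_-]$, so its output equals $\tilde y$ on $[0,t_-+1]$.
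\end{proof}

\subsection{A Detector Blind to Given Signals}
\label{sec:blind}

Fix $1\le j<k$, and write $w:=w_j$, $n:=n_{j+1}$ and $\Lambda:=16P^2/w$. For $1\le\alpha\le2d$, let $\psi_\alpha(\xi):=\psi((\xi-\alpha\ell)/w)$. It is supported in the \emph{cell} $[\alpha\ell,\alpha\ell+w]$. The cells are disjoint and lie in $[0,\mu]$. For a $d\times d$ array $b$ with entries in $[-1,1]$, put
\begin{equation}
\Psi_b(\xi):=\sum_{\alpha=1}^{d}\sum_{\beta=d+1}^{2d}b_{\alpha\beta}\,\psi_\alpha(\xi_1)\cdots\psi_\alpha(\xi_{n-1})\,\psi_\beta(\xi_n),
\qquad \phi_b:=H_{\one}\Psi_b .
\label{eq:phib}
\end{equation}
The summands have disjoint supports, so $|\Psi_b|\le1$ and $\Lip(\Psi_b)\le16P^2/W$. Thus $\phi_b$ is a detector, and $P\|\phi_b\|_{L^1}\le P\mu\le\frac12$. Since $H_\one$ is invariant along $\one$,
\[
S_{\phi_b}y(t)=\int H_\one(\xi)\,\Psi_b(\xi-t\one)\prod_i y(\xi_i)\,d\xi .
\]
Time derivatives fall on $\Psi_b$ alone. Hence, for every Borel $y$ with $|y|\le1$, however rough,
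\begin{equation}
|(S_{\phi_b}y)^{(i)}(t)|\le\Lambda^i,\qquad 0\le i\le P .
\label{eq:smooth}
\end{equation}
There are more arrays than there are distinguishable responses of this smoothness.

\begin{lemma}[Blind detector]
\label{lem:blind}
Given at most $P$ Borel signals bounded by $1$, there is a nonzero array $b$ with entries in $\{-1,0,1\}$ such that $|S_{\phi_b}y|\le\tau/2$ on $[0,k]$ for each of the signals $y$.
\end{lemma}

\begin{proof}
Divide $[0,k]$ into $k\Lambda$ intervals of length $1/\Lambda$. For each array with entries in $\{0,1\}$, consider the numbers $\Lambda^{-i}(S_{\phi_b}y)^{(i)}(t)$, where $0\le i<P$, $t$ is a left endpoint, and $y$ is one of the signals. There are at most $16P^5/w$ of them, all in $[-1,1]$. Divide $[-1,1]$ into at most $8^P$ bins of length at most $\tau/8$, and record the bin of each number. By \eqref{eq:relations}, the number of possible records is at most $2^{48P^6/w}<2^{d^2}$. So two distinct arrays have the same record. Let $b$ be their difference. Linearity in $b$, Taylor's formula and \eqref{eq:smooth} give $|S_{\phi_b}y|\le e\tau/8+1/P!\le\tau/2$ on every interval.
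\end{proof}

The integrality of $b$ matters: its last nonzero entry has modulus one, and that is the entry we shall excite.

\subsection{Passing the Pulse On}
\label{sec:pulse}

Define response amplitudes $A_j$ and pulse amplitudes $\Omega_j$ by
\begin{equation}
A_1:=\tfrac1{16}W^3(\nu r)^{n_1},\qquad \Omega_j:=\tfrac12\kappa_jw_jA_j,\qquad A_{j+1}:=\tfrac14\bigl(\Omega_jw_j/11\bigr)^{n_{j+1}} .
\label{eq:A}
\end{equation}
Then
\begin{equation}
A_j\ge\Omega_j\ge4X_j\ge4\tau .
\label{eq:AX}
\end{equation}
Indeed, $\Omega_1\ge\frac1{32}W^6\sigma^-_{n_1}(\nu r)^{n_1}\ge4X_1$. If $\Omega_j\ge4X_j$ and $n=n_{j+1}\ge2$, then
\[
\Omega_{j+1}\ge\tfrac18W^3\sigma_n^-(W^2X_j)^n\ge4\sigma_n^-(W^4X_j)^n\ge4X_{j+1}.
\]
The last inequality in \eqref{eq:AX} follows from $X_j\ge X_k\ge e^{-P}$.

All runs below start from
\begin{equation}
u_0(x):=r-w_0^2\,\psi\Bigl(\frac{x-x_0}{w_0}\Bigr),\qquad x_0:=T-k+3k\mu .
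\label{eq:u0}
\end{equation}
This state is admissible, since $0\le u_0\le r$ and $\Lip(u_0)\le16Pw_0\le L_u$. Because $k+1\le P$ and $\nu\ge1/P$,
\begin{equation}
1-x_0-3\mu=\nu-3(k+1)\mu\ge\nu(1-3P^{-2}).
\label{eq:room}
\end{equation}
Put $t_1:=x_0-2w_0\in(2\mu,1)$.

\begin{definition}
\label{def:ready}
Stage $j$ is \emph{ready} if there are a relay with $j-1$ terms, a global run of it with noise level $(j-1)\tau$ and output $y$, a detector $\phi_j$ of order $n_j$, and a time $t_j$, such that $s:=S_{\phi_j}y$ satisfies:
\begin{itemize}
\item[(R1)] $|s|\le\tau$ on $[0,t_j-\delta_j]$;
\item[(R2)] on $[t_j-w_j,t_j+w_j]$, $s$ has constant sign and $|s|\ge A_j$;
\item[(R3)] $t_1+(j-1)(1-2\mu)\le t_j\le t_1+j-1$.
\end{itemize}
\end{definition}

\begin{lemma}[First stage]
\label{lem:first}
Stage $1$ is ready.
\end{lemma}

\begin{proof}
Take a noise-free global run of the zero plant, so that $y=u_0$ on $[0,1)$. Let $\chi$ be the trapezoidal function supported on $[\mu,1-x_0]$ and equal to $1$ on $[2\mu,1-x_0-\mu]$. With $n=n_1$, define the detector
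\[
\phi_1(\xi):=\bigl[\psi(\xi_1/w_0-2)-\psi(\xi_1/w_0)\bigr]\,H_{\mathbf e_1}(\xi)\prod_{i=2}^n\chi(\xi_i).
\]
Since $H_{\mathbf e_1}$ does not depend on $\xi_1$, the response is an integral over $\xi_1$ times an integral over the other variables. For $t\le t_1-w_0$, we have $y=r$ on $[t,t+3w_0]$, so the first factor vanishes. This gives (R1).

Now let $|t-t_1|\le w_1$. The dip in \eqref{eq:u0} meets only the bump $\psi(\xi_1/w_0-2)$, and their plateaus overlap on a length of at least $w_0/4$. So the first factor is at most $-w_0^3/4$. In the second factor, all arguments $t+\xi_i$ lie in $(x_0+w_0,1)$, where $y=r$. By Lemma~\ref{lem:mask} and \eqref{eq:room}, this factor is at least $\frac12[\nu r(1-3P^{-2})]^{n-1}\ge\frac14(\nu r)^{n}$. This gives (R2), and (R3) is trivial.
\end{proof}

\begin{lemma}[Next stage]
\label{lem:next}
If $j<k$ and stage $j$ is ready, then stage $j+1$ is ready.
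\end{lemma}

\begin{proof}
We use the notation of Section~\ref{sec:blind} and Definition~\ref{def:ready}.

\emph{The pulse.} Put $t_-:=t_j-\delta_j$, $c_j:=t_j+x_*$, and, for $c\in\R$,
\[
\omega(c):=\kappa_j\int_{\{x:\,c-x>t_-\}}\psi\Bigl(\frac{x-x_*}{w_j}\Bigr)s(c-x)\,dx .
\]
Then $|\omega|\le W^2$. By its definition and (R2),
\begin{equation}
\omega=0\ \text{ on }(-\infty,c_j-\delta_j],\qquad
\omega\text{ has constant sign and }|\omega|\ge\Omega_j\ \text{ on }[c_j,c_j+w_j].
\label{eq:omega}
\end{equation}
We know nothing more about the tail of $\omega$. For the profile \eqref{eq:profile} with $\theta'=1$, the function $v$ of Lemma~\ref{lem:add} is $\theta\omega+\omega(\cdot-p)$. We choose first the next detector, then $p$, and then $\theta$.

\emph{The detector and the spacing.} Let $y_\theta:=y+\theta\omega$ and $\Theta:=\{0,\frac1n,\dots,\frac{n-1}n\}$. All signals in this proof are bounded by $R+2W^2\le1$. Apply Lemma~\ref{lem:blind} to the signals $y_\theta$, $\theta\in\Theta$, and set $\phi_{j+1}:=\phi:=\phi_b$. Thus
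\begin{equation}
|S_\phi y_\theta|\le\tau/2\quad\text{on }[0,k],\qquad\theta\in\Theta .
\label{eq:blind}
\end{equation}
Let $\beta^*$ be the largest $\beta$ for which some $b_{\alpha\beta}\ne0$. Let $\alpha^*$ be the largest $\alpha$ with $b_{\alpha\beta^*}\ne0$. Put
\[
p:=(\beta^*-\alpha^*)\ell,\qquad t^*:=c_j-\alpha^*\ell,\qquad y_\theta^+:=y_\theta+\omega(\cdot-p).
\]
Then $t_j+1-2\mu\le t^*\le t_j+1-\mu<k$. On the support of $\phi$, all coordinates are at most $\beta^*\ell+w$. By \eqref{eq:omega}, the second pulse is therefore unseen until just before $t^*$:
\begin{equation}
S_\phi y_\theta^+(t)=S_\phi y_\theta(t),\qquad 0\le t\le t^*-\delta_j-w .
\label{eq:unseen}
\end{equation}

\emph{The amplitude.} Consider time $t^*$. Since $\ell\ge\delta_j+w$, \eqref{eq:omega} shows that $\xi\mapsto\omega(t^*+\xi)$ vanishes on all cells with index below $\alpha^*$. Likewise, $\xi\mapsto\omega(t^*+\xi-p)$ vanishes on all cells with index below $\beta^*$. By the choice of $\beta^*$ and $\alpha^*$,
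\begin{align*}
Q(\theta)&:=S_\phi y_\theta^+(t^*)-S_\phi y_\theta(t^*)\\
&=\sum_{\alpha\le\alpha^*}b_{\alpha\beta^*}\int H_\one(\xi)\,\psi_{\beta^*}(\xi_n)\,\omega(t^*+\xi_n-p)\prod_{i<n}\psi_\alpha(\xi_i)\,y_\theta(t^*+\xi_i)\,d\xi .
\end{align*}
This is a polynomial in $\theta$ of degree at most $n-1$, and only the term $\alpha=\alpha^*$ depends on $\theta$. In the coefficient of $\theta^{n-1}$, all $n$ factors $\omega$ are evaluated in $[c_j,c_j+w]$, so the integrand has constant sign. Since $|b_{\alpha^*\beta^*}|=1$, Lemma~\ref{lem:mask} shows that this coefficient has modulus at least $\frac12(\Omega_jw/2)^n$.

The $(n-1)$st finite difference of $Q$ on $\Theta$ equals this coefficient times $(n-1)!/n^{n-1}\ge e^{-n}$. Its modulus is at most $2^{n-1}\max_\Theta|Q|$. Hence we can fix $\theta\in\Theta$ with
\begin{equation}
|Q(\theta)|\ge\bigl(\Omega_jw/(4e)\bigr)^n\ge4A_{j+1}.
\label{eq:Q}
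\end{equation}

\emph{The new run.} Apply Lemma~\ref{lem:add} with $\phi_j$ and the profile given by $\theta$, $\theta'=1$ and $p$. The new output satisfies $|y'-y_\theta^+|\le\tau$ on $[0,t_-+1]$. For $t\le t^*$, the detector $\phi$ reads only arguments up to $c_j+2d\ell+w$, which is at most $t_-+1$ by \eqref{eq:relations}. Let $\bar s:=S_\phi y'$. By \eqref{eq:Slip}, $|\bar s-S_\phi y_\theta^+|\le\tau/2$ on $[0,t^*]$. Together with \eqref{eq:blind}--\eqref{eq:Q}, this gives
\begin{equation}
|\bar s|\le\tau\ \text{ on }[0,t^*-\delta_j-w],\qquad |\bar s(t^*)|\ge4A_{j+1}-\tau .
\label{eq:sbar}
\end{equation}

\emph{From a point to an interval.} On $I:=[t^*,t^*+1/\Lambda]$, let $\pi$ be the Taylor polynomial of $\bar s$ at $t^*$ of degree $P-1$. By \eqref{eq:smooth}, $|\bar s-\pi|\le1/P!\le\tau$ on $I$. Markov's inequality states that a polynomial of degree at most $P$ satisfies $\max_I|\pi'|\le2P^2|I|^{-1}\max_I|\pi|$. So $I$ contains an interval of length $1/(4P^2\Lambda)=w/(64P^4)\ge2w_{j+1}$ on which $\pi$ has constant sign and $|\pi|\ge\frac12\max_I|\pi|$. By \eqref{eq:sbar} and \eqref{eq:AX}, $\bar s$ has constant sign there, and $|\bar s|\ge2A_{j+1}-\frac32\tau\ge A_{j+1}$.

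Let $t_{j+1}\in[t^*,t^*+w]$ be the midpoint of that interval. Then (R2) and (R3) hold at stage $j+1$. Since $t_{j+1}-\delta_{j+1}\le t^*-\delta_j-w$, (R1) follows from \eqref{eq:sbar}.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:lower}}

By Lemmas~\ref{lem:first} and~\ref{lem:next}, stage $k$ is ready. Apply Lemma~\ref{lem:add} once more, with $t_-=t_k-\delta_k$, $\theta=1$ and $\theta'=0$. At $c_k:=t_k+x_*\le t_-+1$, property (R2) gives $|v(c_k)|\ge\Omega_k$. By \eqref{eq:add} and \eqref{eq:AX},
\[
|y'(c_k)-y(c_k)|\ge\Omega_k-\tau\ge3X_k .
\]
By (R3), $c_k\ge t_1+k(1-2\mu)=T+k\mu-2w_0\ge T$. Both $y$ and $y'$ are outputs of global runs of relays, with noise level at most $\eta$. Lemma~\ref{lem:relay} gives $|y(c_k)|,|y'(c_k)|\le\varrho$. Hence $\varrho\ge X_k$. \qed

\section{Static Predictor Feedback}
\label{sec:upper}

We now show that a controller that learns nothing online obeys a recursion of the same form as \eqref{eq:X}.

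\begin{theorem}[Upper bound]
\label{thm:upper}
Let $0\le\eta\le r$ and $\sigma_n^+:=\min\{\eps,\,2Dn\,m^{-1/(n+1)}\}$. Define
\begin{equation}
Y_0:=r,\qquad Y_{j+1}:=\min\Bigl\{r,\ \eta+2\sum_{n>N}\sigma_n^+Y_j^n\Bigr\}.
\label{eq:Y}
\end{equation}
There is a design, independent of $T$ and $\eta$, that guarantees residual $Y_{\lfloor T\rfloor}$ at every time $T\ge1$. Its controllers are static and have sup-norm Lipschitz constant at most $1/3$.
\end{theorem}

\begin{proof}
\emph{The model.} Let $K_n:=\lfloor m^{1/(n+1)}/2\rfloor$. If $K_n\ge1$, divide $[0,1]^{n+1}$ into $K_n^{n+1}$ equal cubes and approximate $g_n$ on each by its value at the center. If $K_n=0$, approximate $g_n$ by zero. This uses at most $\sum_nm2^{-n-1}\le m$ samples, and in both cases the error is at most $2Dn\,m^{-1/(n+1)}$. For $n>N$, let $\hat g_n$ be this approximation or $\tilde g_n$, whichever has the smaller error bound. For $n\le N$, let $\hat g_n=g_n$. Let $\hat F$ be the corresponding series \eqref{eq:F}.

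If $|v|,|v'|\le3r$ on $[0,x]$, then \eqref{eq:small} gives, for $G=F$ and for $G=\hat F$,
\begin{equation}
|G[v](x)|\le\tfrac38r,\qquad |G[v](x)-G[v'](x)|\le\tfrac14\sup_{[0,x]}|v-v'| .
\label{eq:Gbounds}
\end{equation}
Moreover,
\begin{equation}
|F[v](x)-\hat F[v](x)|\le\Phi(\|v\|_{L^1(0,x)}),\qquad \Phi(s):=\sum_{n>N}\sigma_n^+s^n .
\label{eq:Phi}
\end{equation}

\emph{The feedback.} Let $\bar z$ be the measurement $z(\cdot,t)$ clipped to $[-\frac52r,\frac52r]$. On the triangle $\triangle:=\{x,s\ge0,\ x+s\le1\}$, set
\begin{equation}
\hat u(x,s)=\bar z(x+s)+\int_0^s\hat F[\hat u(\cdot,s')](x+s-s')\,ds',\qquad
U(t):=-\int_0^1\hat F[\hat u(\cdot,s)](1-s)\,ds .
\label{eq:predictor}
\end{equation}
The first equation involves $\hat u$ only on $\triangle$. By \eqref{eq:Gbounds}, it defines a contraction with constant $\frac14$ on the Borel functions bounded by $3r$. So $|U|\le\frac38r$, and $U(t)$ is $\frac13$-Lipschitz in $z(\cdot,t)$. This input makes the predicted value of $u(0,t+1)$ zero.

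\emph{The closed loop.} For a given noise $z-u$, equation \eqref{eq:mild} defines a contraction with constant $\frac13+\frac14$ on the Borel functions bounded by $2r$, on any time interval. Every run lies in this ball. Indeed, its forcing is bounded by some $K>0$; if $|u|\le2r$ up to some time, then $|u|\le r+\frac38r+\frac12r$ for a further time $r/(2K)$. Existence and uniqueness in the ball give Definition~\ref{def:controller}(a), on extending the noise by zero. Also $|u|\le\frac{11}8r\le R$, so the clipping is inactive.

By \eqref{eq:mild}, $\|u(\cdot,t)\|_\infty\le\frac34r$ for $t\ge1$, and $\|u(\cdot,t)\|_{L^1}\le r(1-t)+\frac34rt$ for $t\le1$. Hence $\|u(\cdot,t)\|_{L^1}\le Y_0$ for all $t\ge0$.

\emph{One transit.} Suppose $\|u(\cdot,t)\|_{L^1}\le Y_j$ for all $t\ge j$, and fix such a $t$. On $\triangle$, the function $u(x,t+s)$ satisfies the first equation in \eqref{eq:predictor} with $F$ and $u(\cdot,t)$ in place of $\hat F$ and $\bar z$. By \eqref{eq:Gbounds} and \eqref{eq:Phi}, its sup-distance $\Delta$ from $\hat u$ satisfies $\Delta\le\eta+\Phi(Y_j)+\Delta/4$. Therefore
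\[
|u(0,t+1)|=\Bigl|\int_0^1\bigl(F[u(\cdot,t+s)]-\hat F[\hat u(\cdot,s)]\bigr)(1-s)\,ds\Bigr|
\le\Phi(Y_j)+\tfrac14\Delta\le\tfrac43\Phi(Y_j)+\tfrac13\eta .
\]
Next, for any $t\ge0$ and $(x,s)\in\triangle$,
\[
u(x,t+s)=u(0,t+s+x)-\int_0^xF[u(\cdot,t+s+x-x')](x')\,dx' .
\]
By \eqref{eq:Gbounds}, the integral is at most a quarter of the supremum of $|u(x,t+s)|$ over $\triangle$. So $\|u(\cdot,t)\|_\infty\le\frac43\sup_{[t,t+1]}|u(0,\cdot)|$. For $t\ge j+1$ we obtain $\|u(\cdot,t)\|_{L^1}\le\|u(\cdot,t)\|_\infty\le Y_{j+1}$, which completes the induction.
\end{proof}

\section{Sharp Residual under Limited Plant Information}
\label{sec:sharp}

\begin{theorem}[Sharp rates]
\label{thm:sharp}
Let Assumption~\ref{ass:class} hold, let $T\ge1$, and put $k=\lfloor T\rfloor$. In each statement, one of $T,\eps,N,m$ varies and the others are fixed. The noise level is $\eta=\exp(-\lambda^{\log\lambda})$, with $\lambda\to\infty$ as indicated.
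\begin{itemize}
\item[(i)] \emph{(Horizon.)} As $T\to\infty$, with $\lambda=e^T$,
\[
\log\log(1/E)=T\log(N+1)+O(\log T).
\]
\item[(ii)] \emph{(Accuracy.)} As $\eps\to0$, with $\lambda=\log(1/\eps)$,
\[
E=\eps^{((N+1)^k-1)/N+o(1)} .
\]
In particular, $E=\eps^{2^k-1+o(1)}$ for $N=1$.
\item[(iii)] \emph{(Truncation order.)} As $N\to\infty$, with $\lambda=N$ and $T=k$,
\[
\log(1/E)\sim N^k\log(1/r).
\]
\item[(iv)] \emph{(Samples.)} As $m\to\infty$, with $\lambda=\log m$ and $T=k$,
\[
\log(1/E)\sim(4\log m)^{1-2^{-k}}\bigl(\log(1/r)\bigr)^{2^{-k}} .
\]
\end{itemize}
For noninteger $T$, the two sides of (iii) and of (iv) agree up to constant factors. The lower bounds on $E$ persist for all larger $\eta$. The upper bounds are attained by the static feedback \eqref{eq:predictor} and persist for all smaller $\eta$, including $\eta=0$.
\end{theorem}

\begin{remark}[Consequences for neural-operator feedback]
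Theorem~3 of~\cite{partII} gives geometric convergence to a ball of radius $O(\eps)$. If the $\eps$-error is committed in the coefficients and the measurement is exact, Theorem~\ref{thm:upper} removes the ball and makes the convergence doubly exponential. Statements (i) and (ii) show where such improvement ends. With $N=1$, statement (i) says that no fixed accuracy and no fixed number of samples lifts the order of convergence above $2$. That is the order of the input $U\equiv0$, which is \eqref{eq:predictor} for $\hat g=0$. By (iv), the number of samples needed on the whole plant class is superpolynomial in the inverse residual, however many transits are allotted in advance.
\end{remark}

\begin{remark}[Quadratic plants suffice]
For $N=1$, the lower bounds in (i) and (ii) use only quadratic plants, whose coefficients and Lipschitz constants tend to zero. They therefore hold on each of the finite-order classes of~\cite[Definition~1]{partII}. Statements (iii) and (iv) use unbounded orders.
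\end{remark}

\begin{remark}[The noise]
\label{rem:noise}
In each regime, $\eta$ is eventually smaller than every fixed power of $E$. In (i) it is $\exp(-e^{T^2})$. For feedback of the type used in~\cite{partII}, it can be dropped altogether. Suppose a design outputs static laws with sup-norm Lipschitz constant at most a fixed $\hat L<1$, whose noise-free trajectories stay in a fixed ball of radius less than $R$. By Gronwall's inequality, noise $\eta$ moves the state by at most $Ce^{CT}\eta$ up to time $T+2$. Our lower-bound argument uses nothing after that time, and this error is negligible in all four regimes. So the lower bounds hold for such designs with exact measurements too.
\end{remark}

\section{Proof of Theorem~\ref{thm:sharp}}
\label{sec:proof-sharp}

The residual $E$ is nonincreasing in $T$ and nondecreasing in $\eta$. We apply Theorem~\ref{thm:lower} with $P:=\lceil\lambda^{\log\lambda}\rceil$, so that $\eta\ge e^{-P}$ and $\log(1/\zeta)=O(k\log^2\lambda)$. Write $L_j:=\log(1/X_j)$. In each case below, $k$, $1/\nu$, the orders $n_j$ and $L_k$ are bounded by a fixed power of $\lambda$. The hypotheses of Theorem~\ref{thm:lower} therefore hold for large $\lambda$.

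For (i)--(iii), we take $n_j=n:=N+1$ for all $j$. Then \eqref{eq:X} and \eqref{eq:Y} give
\begin{gather}
L_1=n\log\frac1{\nu r}+\log\frac1{\zeta\sigma_n^-},\qquad
L_{j+1}=nL_j+n\log\frac1\zeta+\log\frac1{\sigma_n^-},
\label{eq:Lrec}\\
Y_{j+1}\le\eta+3\eps Y_j^{\,n}.
\label{eq:Yrec}
\end{gather}

\emph{(i) Horizon.} Apply \eqref{eq:Lrec} at the integer time $\lceil T\rceil$. Here $\log(1/\zeta)=O(T^3)$ and $\sigma_n^-$ is fixed, so $\log(1/E)=O(T^3n^T)$. Conversely, \eqref{eq:small} gives $3\eps r\le3Dr\le\frac18$. So \eqref{eq:Yrec} implies $Y_{j+1}/r\le\max\{\frac14(Y_j/r)^n,\,2\eta/r\}$. By induction,
\[
Y_k\le\max\{r\,4^{-n^{k-1}},\,2\eta\}.
\]
Hence $\log(1/E)\ge n^{k-1}$ for large $T$. Taking logarithms proves (i).

\emph{(ii) Accuracy.} For small $\eps$, we have $\sigma_n^-=\eps$ and $\log(1/\zeta)=o(\log(1/\eps))$. So \eqref{eq:Lrec} gives $L_k\sim(1+n+\dots+n^{k-1})\log(1/\eps)$. Since $\eta$ is smaller than every power of $\eps$, \eqref{eq:Yrec} gives $Y_k=O(\eps^{1+n+\dots+n^{k-1}})$.

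\emph{(iii) Truncation order.} Now $\log(1/\sigma_n^-)=O(1)$ and $\log(1/\zeta)=O(\log^2N)$. By \eqref{eq:Lrec}, $L_j\sim N^j\log(1/(\nu r))$. Since $\log(1/\eta)$ exceeds every power of $N$, \eqref{eq:Yrec} gives $\log(1/Y_j)\ge(1-o(1))N^j\log(1/r)$. The two constants agree when $T=k$, because then $\nu=1$.

\emph{(iv) Samples.} Let $M:=\log m$. For fixed $l_0>0$, define $l_{j+1}:=2\sqrt{Ml_j}$. Then
\[
l_j=(4M)^{1-2^{-j}}\,l_0^{\,2^{-j}}=o(M).
\]
For the lower bound, take $l_0=\log(1/(\nu r))$ and $n_j:=\lceil\sqrt{M/l_{j-1}}\,\rceil$. Then $n_j\to\infty$ and $n_j=O(\sqrt M)$. So, for large $m$, we have $n_j>N$ and $\sigma^-_{n_j}=m^{-1/(n_j-1)}$. Also $\log(1/\zeta)=O(\log^2M)=o(l_1)$. Induction in \eqref{eq:X} gives
\[
L_j=\frac{M}{n_j-1}+(1+o(1))\,n_jl_{j-1}\sim l_j .
\]

For the upper bound, take $l_0=\log(1/r)$. Let $l\ge l_0$ with $l=o(M)$. For every $n$,
\[
\frac M{n+1}+nl\ge2\sqrt{Ml}-l .
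\]
Use this for the terms $n\le M$ of the series $\Phi$ in \eqref{eq:Phi}, and sum the remaining terms geometrically. This yields
\[
\Phi(e^{-l})\le2DM^2e^{\,l-2\sqrt{Ml}}+\tfrac32De^{-Ml}=\exp\bigl(-(2-o(1))\sqrt{Ml}\,\bigr).
\]
Since $\eta\le e^{-M}$ for large $m$, induction in \eqref{eq:Y} gives $Y_j\le\exp(-(1-o(1))l_j)$. The two choices of $l_0$ coincide when $T=k$, and otherwise differ by a constant factor. \qed

\section{Conclusion}
\label{sec:conclusion}

Near the origin, the best worst-case residual after $k$ transits is governed by the $k$th iterate of a scalar map $s\mapsto\max_n\sigma_ns^n$, where $\sigma_n$ is the uncertainty left offline in the coefficient of order $n$. A static predictor achieves this iterate. In the four regimes of Theorem~\ref{thm:sharp}, no deterministic causal controller that tolerates the stated noise does better to leading order.

The lower bounds are worst-case statements, and the hard plant depends on the design and on $T$. They do not cover finitely parametrized plant families, randomized designs with probabilistic guarantees, or coefficient samples taken during operation. For exact measurements, we have proved the rates only for the feedback laws of Remark~\ref{rem:noise}.

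\end{document}
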